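# Safe Control for Constrained Linear Systems under Sensor Attacks via Pairwise Controllers: The Sharp Price of Resolving Conflicts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller under sensor attack must act before it knows which of $m$ possible sets of sensors is corrupted. Existing schemes compare these attack patterns two at a time. In this paper, we determine how much is lost in passing from two patterns to all of them, for known discrete-time linear systems with compact, convex, origin-symmetric state and input constraints. Suppose that each pair of patterns can be tolerated by some controller with failure probability $\epsilon$. We construct one controller that tolerates all patterns with failure probability $(m-1)\epsilon$ once the constraint set is dilated by $2(\frac12+\cdots+\frac1m)$. The noise may have any distribution, or be bounded and adversarial. For every $m$, neither constant can be improved over this class of systems. A second controller needs dilation only $O(n^2)$ for plants of order $n$, regardless of the number of sensors or patterns. For bounded noise in a symmetric convex set, we characterize the best achievable dilation by two attack-free quantities, up to a factor $O(\min\{\log m,n^2\})$.

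## I. Introduction

Safe operation of a control system means that its state and its inputs respect prescribed limits throughout a mission. Control Barrier Functions (CBFs) [1] and controlled invariant sets [2] enforce such limits through feedback, and therefore depend on the sensors. An attacker who rewrites some of the measurements can make the same data consistent with several states, each calling for a different input.

Zhang, Li, and Clark [3] address this problem with a bank of filters. Each of $m$ attack patterns has its own filter and CBF constraint, and one more filter for each *pair* of patterns settles conflicts between the constraints. Their safety condition is sufficient only. It assumes that one input direction helps all remaining constraints and can be scaled without limit. Pairs also govern secure estimation, where an attack on $s$ sensors can be corrected exactly when the state remains observable after deleting any $2s$ sensors [4], [5].

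This leaves a basic question. *If every two patterns can be handled safely, can all of them be handled safely, and at what cost?* An estimator can abandon a wrong hypothesis for free. A controller has already acted on it. With limited actuation, every change of hypothesis leaves a transient, and the attacker can time these transients so that they add up.

In this paper, we answer the question for known discrete-time linear systems with a compact, convex, origin-symmetric constraint on the state and input. The plant may be unstable or underactuated, and the patterns may overlap. We measure cost by the dilation of the constraint set. On a finite horizon, we also require the final state to be recoverable. Write $H_m=1+\frac12+\cdots+\frac1m$. Our contributions are as follows.

- We combine arbitrary two-pattern controllers, each failing with probability at most $\epsilon$, into a controller for all patterns. It needs dilation $2(H_m-1)$ and fails with probability at most $(m-1)\epsilon$ (Theorem 1). The combination uses no noise model and no compatibility assumption.
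- We give a second construction with dilation $3+4(2n+1)^2$ for plants of order $n$, with the same failure probability (Theorem 2).
- For bounded noise in a symmetric convex set, we give necessary and sufficient conditions for safety that agree up to a factor $O(\min\{\log m,n^2\})$ (Theorem 3).
- We prove that $2(H_m-1)$ and $m-1$ are each optimal in the worst case over systems (Theorem 4, Proposition 2). A loss of order $\log m$ also occurs for attacks on any $s<q/2$ of $q$ vector-valued sensors, and for Gaussian noise at small failure probabilities (Theorem 5, Proposition 1).

Section II reviews earlier work, and Section III gives the model. Section IV constructs the two controllers. Section V derives the feasibility conditions. Section VI presents the lower bounds, and Section VII concludes.

## II. Related Work

Secure estimation is characterized by sparse observability [4], [5], and has been studied under Gaussian noise in [6]. Nakahira and Mo [7] discard inconsistent estimators and fuse the rest. Their bound on the error energy has a factor $\sqrt{\log m}$, obtained by averaging the survivors, while their bound on the peak error has no such factor. We show that for control a logarithmic loss is unavoidable even in the peak.

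Safety under sensor attacks is treated for nonlinear stochastic systems in [3]. Tan et al. [8], [9] describe all plausible states of a noise-free linear system and impose a CBF constraint on each, and bounded measurement noise is added in [10]. Feasibility is then assumed, or derived from rank and kernel conditions. Al-Eryani [11] gives a necessary and sufficient observability condition for a runtime monitor with noise-free measurements. To our knowledge, earlier work does not bound the safety margin of a construction against that of the best causal controller for general noisy, input-constrained linear systems.

Several of our tools are borrowed. Removing the known effect of the inputs from the measurements is the purified-output device [12]. Simulating policies, averaging their trajectories, and paying for changes of weights in a recovery norm is the counterfactual tracking framework of Xu [13], which is the closest work in technique. It bounds regret under full state observation and unconstrained inputs, and its converse holds up to a system-dependent factor. We treat hard constraints under corrupted partial observation, with constants that do not depend on the system matrices.

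Harmonic numbers arise from the same elimination process in the uniform task system of Borodin, Linial, and Saks [14]. Two of our lower bounds adapt Littlestone's mistake trees [15]. The choice of weight in Lemma 5 follows the idea of Lewis's change of density [16].

## III. Preliminaries

This section introduces the model and the facts that we use from linear systems theory.

### A. System Model

**Notations.** Let $[m]=\{1,\ldots,m\}$. We write $[v]_i$ for an entry of $v$, $|v|$ for its Euclidean norm, $\mathbf e_i$ for a basis vector, and $\mathbf 1$ for the all-ones vector. The operator, Frobenius, and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_*$. "Symmetric" means symmetric about the origin. For a compact convex symmetric set $S$, let $\|v\|_S=\inf\{c>0:v\in cS\}$, which may be infinite.

We consider
$$
x_{t+1}=Ax_t+Bu_t+B_ww_t,\qquad y_t=Cx_t+Dw_t+a_t,\qquad x_0=0, \tag{1}
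$$
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^p$, and horizon $1\le T\le\infty$. The output consists of $q$ sensors, each of which may be vector-valued. The attack patterns $\mathcal F_1,\ldots,\mathcal F_m$, with $m\ge2$, are known sets of sensors. Under pattern $r$, the attack $a_t$ vanishes outside $\mathcal F_r$. A policy is a sequence of Borel maps $u_t=\pi_t(y_0,\ldots,y_t)$, and it does not know $r$.

We allow two noise models.

- In the *bounded model*, $w$ is any sequence in a compact convex symmetric set $W$, and $a$ is any sequence supported on $\mathcal F_r$.
- In the *stochastic model*, the sequence $w$ has a given but arbitrary law, and $a_t$ is any Borel function of $w_0,\ldots,w_t$ supported on $\mathcal F_r$. This includes attackers who know the policy and observe the whole closed loop.

The constraint on $z_t=(x_t,u_t)$ is a compact convex symmetric set $K\subset\mathbb R^{n+p}$ with nonempty interior. The *recoverable set* $V$ consists of the states from which some input sequence keeps the noise-free system in $K$ forever.

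**Definition 1 (Safety Level).** A run is *safe at level* $\gamma>0$ if $z_t\in\gamma K$ for all $t<T$ and, when $T<\infty$, also $x_T\in\gamma V$.

A policy *tolerates* $I\subseteq[m]$ at level $\gamma$ with risk $\epsilon$ if, for each $r\in I$ and each attack under pattern $r$, the run is safe at level $\gamma$ with probability at least $1-\epsilon$. In the bounded model, every run must be safe and $\epsilon=0$.

Let $\gamma_I(\epsilon)$ be the infimum of the levels at which $I$ can be tolerated, and put
$$
\gamma^{(k)}(\epsilon)=\max_{|I|=k}\gamma_I(\epsilon).
$$
We omit $\epsilon$ in the bounded model. There, dilating $K$ is equivalent to shrinking $W$, so $1/\gamma^{(m)}$ is the threshold noise amplitude for keeping the original constraint $K$.

### B. Background and Preliminary Results

Let $K^+=\{(x,u)\in K:Ax+Bu\in V\}$. The sets $V$ and $K^+$ are compact, convex, and symmetric, and $V$ is the projection of $K^+$ onto the state. The gauge of $K^+$ is
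$$
\|(x,u)\|_+=\max\{\|(x,u)\|_K,\ \|Ax+Bu\|_V\}.
$$
Hence, whenever $\|x\|_V<\infty$, the convex program
$$
\mu(x)=\arg\min\{|u|^2:\ \|(x,u)\|_+\le\|x\|_V\} \tag{2}
$$
is feasible. We put $\mu(x)=0$ otherwise. The function $1-\|x\|_V$ is a discrete-time CBF for the noise-free plant, and $\mu$ keeps it from decreasing.

The next estimate is classical [17], [18].

**Lemma 1.** *Let $M_k=C_0A_0^{k-1}B_0$ for $k\ge1$, where $A_0$ is Schur stable and of order at most $n$. Let $\mathcal H=[M_{i+j+1}]_{i,j\ge0}$, so that $\|\mathcal H\|_F^2=\sum_k k\|M_k\|_F^2$. Then $\mathcal H$ has rank at most $n$, and*
$$
\sum_{k\ge1}\|M_k\|\le2\sqrt n\,\|\mathcal H\|_F\le2n\|\mathcal H\|.
$$

*Proof.* The matrix $\mathcal H$ factors through the state space, which gives the rank bound. Its blocks $(i,i)$ are $M_1,M_3,\ldots$, and its blocks $(i,i+1)$ are $M_2,M_4,\ldots$. Keeping one block diagonal does not increase the nuclear norm. The sum is therefore at most $2\|\mathcal H\|_*$, and the rank bound gives both inequalities. ∎

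We also use the solution of the linear quadratic regulator problem.

**Lemma 2 ([19]).** *Let $(A,B)$ be controllable and let $Q\succ0$ act on $z=(x,u)$. There are $X\succ0$, $R\succ0$, and $F$, continuous in $Q$, such that $A+BF$ is Schur stable and, for all $z$,*
$$
z^TQz+(Ax+Bu)^TX(Ax+Bu)-x^TXx=|R^{1/2}(u-Fx)|^2. \tag{3}
$$

## IV. Safe Control Under Sensor Attacks

In this section, we build controllers for all patterns from controllers for pairs.

**Assumption 1.** For each pair $e=\{i,j\}\subseteq[m]$, a policy $\pi^e$ tolerates $e$ at level $\gamma$ with risk $\epsilon$.

This assumption is necessary for tolerating $[m]$ at the same level and risk. The policy $\pi^e$ may, for example, be a CBF or predictive controller that ignores the sensors in $\mathcal F_i\cup\mathcal F_j$.

**Problem Statement:** Given the policies $\pi^e$, construct one policy that tolerates $[m]$, increasing the level and the risk as little as possible.

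### A. Conflict Test

We simulate every $\pi^e$ alongside the plant. Starting from $\delta^e_0=0$, compute
$$
u^e_t=\pi^e_t(y_0+C\delta^e_0,\ldots,y_t+C\delta^e_t),\qquad
\delta^e_{t+1}=A\delta^e_t+B(u^e_t-u_t).
$$
Put $x^e_t=x_t+\delta^e_t$ and $z^e_t=(x^e_t,u^e_t)$. By induction, $z^e$ is the run that $\pi^e$ would have produced from the same sequences $(w,a)$. We also write it as $z^{ij}$. The controller does not know these runs, but it knows their differences, which are noise-free trajectories starting at zero.

Set $Z_{-1}=[m]$. After receiving $y_t$, retain the patterns
$$
Z_t=\{i\in Z_{t-1}:\ \|z^{ij}_t-z^{ik}_t\|_+\le2\gamma\ \text{ for all }j,k\ne i\}. \tag{4}
$$
If $Z_t$ is empty, both strategies below apply $u_t=0$.

For a fixed realization $(w,a)$, call an index $r$ *good* if the $m-1$ runs $z^{rj}$ are all safe at level $\gamma$.

**Lemma 3.** *Under Assumption 1, the true pattern is good with probability at least $1-(m-1)\epsilon$, and always in the bounded model. If $r$ is good, then:*

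1. *$r\in Z_t$ for all $t<T$.*
2. *If, for each $t<T$, the point $z_t$ is within $c\gamma$ in $\|\cdot\|_+$ of a convex combination of the points $z^{rj}_t$, then the actual run is safe at level $(1+c)\gamma$.*

*Proof.* The attack applied to the actual loop is also an admissible attack against each $\pi^{rj}$. A union bound gives the first claim.

The difference $z^{rj}-z^{rk}$ is noise-free and lies in $2\gamma K$. If $T<\infty$, it ends in $2\gamma V$. All its states therefore lie in $2\gamma V$, which proves 1).

For 2), the triangle inequality gives $z_t\in(1+c)\gamma K$. All runs receive the same noise, so the hypothesis at $t=T-1$ places $x_T$ within $c\gamma$ in $\|\cdot\|_V$ of a convex combination of the $x^{rj}_T$. This gives the terminal condition. ∎

### B. Averaging Strategy

The idea is as follows. Put the patterns in some order and trust the first one that has not been discarded. When the trusted pattern changes, use the controller shared by the old and new patterns. Test (4) bounds the resulting mismatch. An attacker could exploit any single order, so we average over all of them.

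For an ordering $\sigma=(\sigma_1,\ldots,\sigma_m)$ of $[m]$, let the *leader* $\lambda_t$ be its first entry in $Z_t$. Put $e_{-1}=\{\sigma_1,\sigma_2\}$ and
$$
e_t=\begin{cases}e_{t-1},&\lambda_t\in e_{t-1},\\ \{\lambda_{t-1},\lambda_t\},&\text{otherwise.}\end{cases} \tag{5}
$$
We call the second case a *handover*. Note that $\lambda_t$ belongs to both $e_t$ and $e_{t+1}$. Let $\mathbf E_\sigma$ denote the average over all orderings. At each time, the strategy takes three steps:

1. Update $Z_t$ by (4).
2. Compute the offset $\rho_t=x_t-\mathbf E_\sigma x_t^{e_t}=-\mathbf E_\sigma\delta_t^{e_t}$.
3. Apply $u_t=\mathbf E_\sigma u_t^{e_t}+\mu(\rho_t)$.

The strategy is deterministic, and the orderings need not be listed. Given the sets $Z_t$, the leader and its partner in $e_t$ form a Markov chain on ordered pairs, started uniformly. The pair stays put while the leader survives. If the leader is discarded and the partner survives, they swap roles. If neither survives, the leader becomes the partner and, by symmetry, the new leader is uniform on $Z_t$. It thus suffices to update $m(m-1)$ weights.

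**Lemma 4.** *Suppose $r\in Z_t$, and let $N_t$ count the handovers up to time $t$. Then*
$$
\mathbf E_\sigma\big[N_t+\mathbb 1\{r\notin e_t\}\big]\le H_m-\tfrac32 .
$$

*Proof.* The sets $Z_s$ are nested and do not depend on $\sigma$. Rank the patterns strictly so that $r$ is highest and, for each $s\le t$, members of $Z_s$ outrank nonmembers. Call an entry of $\sigma$ a *record* if it outranks all earlier entries. Every leader up to time $t$ is a record, and so is $r$.

The leader only moves forward in $\sigma$. While it is in one of the first two positions, no handover occurs. The leaders installed by handovers are therefore distinct records in positions $3,\ldots,m$.

Suppose $r\notin e_t$. Since $r\in Z_t$, it lies strictly after $\lambda_t$, and hence after all earlier leaders. It is not in position 2, since then $\lambda_t=\sigma_1$ and $e_t=\{\sigma_1,r\}$. So $r$ is one more record in positions $3,\ldots,m$.

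Position $k$ is a record in a fraction $1/k$ of the orderings. Summing over $k\ge3$ proves the claim. ∎

We can now state the main result.

**Theorem 1.** *For the system and constraints of Section III, under Assumption 1, the averaging strategy tolerates all $m$ patterns at level $2(H_m-1)\gamma$ with risk $(m-1)\epsilon$.*

*Proof.* Fix a realization on which $r$ is good. By construction,
$$
z_t=\mathbf E_\sigma z_t^{e_t}+(\rho_t,\mu(\rho_t)). \tag{6}
$$
All runs receive the same noise. Hence $\rho_0=0$ and, for $t+1<T$,
$$
\rho_{t+1}=A\rho_t+B\mu(\rho_t)+\mathbf E_\sigma\big[x^{e_t}_{t+1}-x^{e_{t+1}}_{t+1}\big].
$$
The bracket vanishes unless $\sigma$ has a handover at time $t+1$. Both pairs contain $\lambda_t\in Z_t$, so (4) gives
$$
\|x^{e_t}_{t+1}-x^{e_{t+1}}_{t+1}\|_V\le\|z^{e_t}_t-z^{e_{t+1}}_t\|_+\le2\gamma.
$$
By (2), $\|A\rho_t+B\mu(\rho_t)\|_V\le\|\rho_t\|_V$. Induction shows that (2) is always feasible and that
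$$
\|(\rho_t,\mu(\rho_t))\|_+\le\|\rho_t\|_V\le2\gamma\,\mathbf E_\sigma N_t. \tag{7}
$$

For each ordering, let $f_t=e_t$ if $r\in e_t$, and $f_t=\{\lambda_t,r\}$ otherwise. Then $r\in f_t$, and (4) gives
$$
\|z_t^{e_t}-z_t^{f_t}\|_+\le2\gamma\,\mathbb 1\{r\notin e_t\}.
$$
Combining this with (6), (7), and Lemma 4, we obtain
$$
\|z_t-\mathbf E_\sigma z^{f_t}_t\|_+\le(2H_m-3)\gamma.
$$
Lemma 3 completes the proof. ∎

The factor equals $1$, $5/3$, and $13/6$ for $m=2,3,4$. If all simulated runs are safe, as happens in the bounded model when there is no attack, then no pattern is discarded and the actual run is safe at the original level $\gamma$.

### C. Tracking Strategy

The number of patterns can be exponential in the number of sensors. We next remove $m$ from the dilation, using a fixed gain $F$:

1. Update $Z_t$ by (4).
2. Choose, by any Borel rule, a pair $e_t$ that meets $Z_t$.
3. Apply $u_t=u_t^{e_t}+F(x_t-x_t^{e_t})=u_t^{e_t}-F\delta_t^{e_t}$.

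The reference may now change at every step. The gain must therefore remove mismatches as fast as an attacker can create them, using only comparable control effort. We show that a regulator gain with a suitable weight does so.

Call a point of $\mathbb R^{n+p}$ *attainable* if it lies on a noise-free trajectory that starts from the zero state and stays in $K^+$ forever.

**Lemma 5.** *There is a linear gain $F$ on the reachable subspace, depending only on $(A,B,K)$, with the following property. For any sequence of attainable points $(x^{(s)},u^{(s)})$, the solution of*
$$
\eta_{s+1}=(A+BF)\eta_s+B(u^{(s)}-Fx^{(s)}),\qquad\eta_0=0, \tag{8}
$$
*satisfies $\|(\eta_t,F\eta_t)\|_+\le(2n+1)^2$ for all $t$.*

*Proof.* Restrict the state to the reachable subspace. If this subspace is zero, there is nothing to prove. Otherwise $(A,B)$ is controllable, so $K^+$ is a neighborhood of zero and $\|\cdot\|_+$ is a norm. Let $\mathcal L$ be its dual unit ball, and put
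$$
\mathcal Q=\operatorname{conv}\{\ell\ell^T:\ell\in\mathcal L\}.
$$
This set is compact and convex, and it contains some $Q_0\succ0$. Every $Q\in\mathcal Q$ satisfies $z^TQz\le\|z\|_+^2$.

*Step 1: Attainable points are close to the regulator's own choice.* Take a positive definite $Q\in\mathcal Q$, apply Lemma 2, and write $\nu=R^{1/2}(u-Fx)$. Any noise-free trajectory from zero satisfies $z_t=\sum_{k=0}^tG_k\nu_{t-k}$, where
$$
G_0=\begin{bmatrix}0\\R^{-1/2}\end{bmatrix},\qquad
G_k=\begin{bmatrix}I\\F\end{bmatrix}(A+BF)^{k-1}BR^{-1/2}\quad(k\ge1).
$$
Summing (3) over time shows that convolution with $Q^{1/2}G$ is an isometry of $\ell_2$. Its first coefficient and its Hankel matrix thus have norm at most one. Lemma 1 gives
$$
\sum_{k\ge0}\|Q^{1/2}G_k\|\le2n+1,\qquad\sum_{k\ge1}k\|Q^{1/2}G_k\|_F^2\le n. \tag{9}
$$
The adjoint of an isometry is a left inverse, so
$$
\nu_t=\sum_{k\ge0}G_k^TQz_{t+k}
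$$
for finitely supported $\nu$. Since $G$ is absolutely summable, the identity extends to bounded $\nu$ by dominated convergence. On a trajectory in $K^+$, the sequence $\nu$ is bounded and $|Q^{1/2}z_t|\le1$. Therefore
$$
|R^{1/2}(u-Fx)|\le2n+1\quad\text{at every attainable point.} \tag{10}
$$

*Step 2: Choice of the weight.* The matrix $\Sigma(Q)=\sum_{k\ge1}kG_kG_k^T$ is continuous in $Q\succ0$, and $\operatorname{tr}(Q\Sigma(Q))\le n$ by (9). Put
$$
\theta=\Big(\frac{2n}{2n+1}\Big)^2,\qquad Q_P=\theta P+(1-\theta)Q_0\quad(P\in\mathcal Q).
$$
The correspondence $P\mapsto\arg\max_{P'\in\mathcal Q}\operatorname{tr}(P'\Sigma(Q_P))$ has a closed graph and nonempty convex values. By Kakutani's theorem, it has a fixed point $P$. Take $Q=Q_P$. For each $\ell\in\mathcal L$,
$$
\sum_{k\ge1}k|G_k^T\ell|^2=\ell^T\Sigma(Q)\ell\le\operatorname{tr}(P\Sigma(Q))\le n/\theta.
$$
Lemma 1, applied to $\ell^TG_k$, yields
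$$
\sum_{k\ge1}|G_k^T\ell|\le2n/\sqrt\theta=2n+1. \tag{11}
$$

*Step 3: Conclusion.* By (8),
$$
(\eta_t,F\eta_t)=\sum_{k=1}^tG_kR^{1/2}\big(u^{(t-k)}-Fx^{(t-k)}\big).
$$
Pair this with any $\ell\in\mathcal L$ and use (10) and (11). ∎

**Theorem 2.** *For the system and constraints of Section III, under Assumption 1, the tracking strategy with the gain of Lemma 5 tolerates all $m$ patterns at level $c_n\gamma$ with risk $(m-1)\epsilon$, where*
$$
c_n=3+4(2n+1)^2.
$$

*Proof.* Fix a realization on which $r$ is good, and fix $t<T$. Write $e=e_t$ and $\eta_s=x_s-x_s^e$. For $s<t$, the control law gives (8) with
$$
(x^{(s)},u^{(s)})=z_s^{e_s}-z_s^e.
$$
Choose $i\in e_s\cap Z_s$ and $j\in e\cap Z_t\subseteq Z_s$. If $i\ne j$, compare both runs with $z^{ij}$. If $i=j$, compare them directly. In either case, (4) gives
$$
\|z_\tau^{e_s}-z_\tau^e\|_+\le4\gamma\quad\text{for all }\tau\le s.
$$
The feedback $\mu$ continues this difference in $4\gamma K^+$ forever. Thus $(x^{(s)},u^{(s)})/(4\gamma)$ is attainable, and Lemma 5 gives
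$$
\|z_t-z_t^e\|_+=\|(\eta_t,F\eta_t)\|_+\le4(2n+1)^2\gamma.
$$
Finally, either $r\in e$, or $\|z^e_t-z_t^{jr}\|_+\le2\gamma$ by (4). Lemma 3 completes the proof. ∎

Letting $\gamma$ decrease to $\gamma^{(2)}(\epsilon)$ in the two theorems gives the following bound.

**Corollary 1.** *For the system and constraints of Section III, in either noise model,*
$$
\gamma^{(m)}((m-1)\epsilon)\le\min\{2(H_m-1),\,c_n\}\;\gamma^{(2)}(\epsilon).
$$

Both proofs treat one realization at a time. They therefore remain valid when each pattern can also inject an additive signal into the actuators, provided the pair policies tolerate those signals.

## V. Feasibility Verification

We now reduce the two-pattern problem to attack-free quantities. Throughout this section the noise is bounded.

The first quantity is $\gamma^{(1)}$. An attacker can blank the sensors in $\mathcal F_i$, and a controller can ignore them. Hence $\gamma_{\{i\}}$ is the optimal level of the ordinary output-feedback problem with those sensors removed.

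The second quantity measures what the noise can do without being seen. Let $\bar x_t(w)$ and $\bar y_t(w)$ be the state and output of (1) with $u=0$ and $a=0$.

**Definition 2 (Hidden Excursion).** A sequence $w$ in $W$ is *hidden through time* $t$ if, for some $i\ne j$, the outputs $\bar y_0(w),\ldots,\bar y_t(w)$ vanish outside $\mathcal F_i\cup\mathcal F_j$. Let
$$
\kappa=\sup\max\{\|(\bar x_t(w),0)\|_K,\ \|\bar x_{t+1}(w)\|_V\},
$$
where the supremum is over $t<T$ and all $w$ hidden through time $t$.

The pairwise detectability assumed in [3] keeps hidden excursions bounded. The number $\kappa$ measures them against the plant's ability to recover.

**Theorem 3.** *In the bounded model, let $\Gamma=\max\{\gamma^{(1)},\kappa\}$. Then $\Gamma\le\gamma^{(2)}\le2\gamma^{(1)}+\kappa$. Consequently,*
$$
\Gamma\le\gamma^{(m)}\le3\min\{2(H_m-1),\,c_n\}\,\Gamma.
$$

*Proof.* Subtracting the known effect of past inputs from $y_t$ leaves the purified reading $\bar y_t(w)+a_t$. If two scenarios have the same purified readings through time $t$, any policy gives them the same inputs through time $t$. Also, if a run is safe at level $g$ and its noise vanishes after time $t$, then $x_{t+1}\in gV$.

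*Necessity.* Clearly $\gamma^{(1)}\le\gamma^{(2)}$. Let $w$ be hidden through time $t$ for the pair $\{i,j\}$, and set it to zero afterwards. Through time $t$, consider purified readings equal to $\bar y(w)$ on $\mathcal F_j\setminus\mathcal F_i$, to $-\bar y(w)$ on $\mathcal F_i\setminus\mathcal F_j$, and to zero elsewhere. They can arise from noise $w$ under pattern $i$, and from noise $-w$ under pattern $j$.

Suppose a policy tolerates $\{i,j\}$ at level $g$. Taking half the difference of the two runs gives $(\bar x_t(w),0)\in gK$ and $\bar x_{t+1}(w)\in gV$. Hence $\kappa\le\gamma^{(2)}$.

*Sufficiency.* Suppose $\Gamma<\infty$, and fix $g>\gamma^{(1)}$ and $i\ne j$. Take policies that tolerate $\{i\}$ and $\{j\}$ at level $g$. Simulate them as in Section IV-A, obtaining runs $z^i$ and $z^j$. Call a pattern *consistent* at time $t$ if some scenario under that pattern explains the purified readings so far. The true pattern $r\in\{i,j\}$ is always consistent.

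Suppose both patterns are consistent at time $t$, with explaining noises $w^i,w^j$ extended by zero. Then $w'=(w^i-w^j)/2$ is hidden through time $t$. In its explaining scenario, each policy is safe at level $g$ and issues its simulated inputs through time $t$. Subtracting these two scenarios gives
$$
z^i_t-z^j_t+2(\bar x_t(w'),0)\in2gK,\qquad
x^i_{t+1}-x^j_{t+1}+2\bar x_{t+1}(w')\in2gV.
$$
Thus $\|z^i_t-z^j_t\|_+\le2(g+\kappa)$.

While both patterns are consistent, apply $(u_t^i+u_t^j)/2$. Then $\|z_t-z_t^r\|_+\le g+\kappa$. Once only $r$ is consistent, apply $u_t^r+\mu(x_t-x_t^r)$, which preserves this bound by (2). The run is safe at level $2g+\kappa$. Letting $g$ decrease to $\gamma^{(1)}$ proves the first claim, and Corollary 1 gives the second. ∎

## VI. Case Study

In this section, we analyze explicit systems that show the losses above to be unavoidable. The lower bounds hold for every policy. Unless stated otherwise, $T=\infty$. A *trusted* sensor is one that belongs to no pattern.

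### A. The Harmonic Factor

**Theorem 4.** *For every $m\ge2$, there is a system in the bounded model, with $m$ disjoint single-sensor patterns, such that*
$$
\gamma^{(2)}=1,\qquad\gamma^{(m)}=2(H_m-1).
$$

*Proof.* For each $S\subseteq[m]$ with $|S|\ge2$, the system has a noise block $w_{t,S}\in[-1,1]^S$ and an input block $u_{t,S}\in\mathbb R^S$. Define the error
$$
d_{t,S}=P_S(u_{t,S}-w_{t,S}),
$$
where $P_S$ subtracts the mean of the entries. The state is a shift register holding $d_{t-1},\ldots,d_{t-m+1}$. Sensor $i$ reads $[w_{t,S}]_i$ for all $S\ni i$, and $\mathcal F_i=\{i\}$. A trusted sensor reads every block sum $\mathbf 1^Tw_{t,S}$.

The set $K$ bounds each entry of $(x_t,u_t)$ by one in modulus. For each ordering $\sigma$, with $S_k=\{\sigma_1,\ldots,\sigma_k\}$, it also imposes
$$
\Big|\sum_{k=2}^m[d_{t-k+1,S_k}]_{\sigma_k}\Big|\le1. \tag{12}
$$

*Two patterns.* Given $\{i,j\}$, copy all other sensor readings into $u_{t,S}$. Split the rest of each block sum equally among the indices in $\{i,j\}\cap S$. The error vanishes unless both $i$ and $j$ lie in $S$. In that case it is supported on $\{i,j\}$, with entries of modulus at most one.

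Term $k$ of (12) can therefore be nonzero only when $\sigma_k$ is the later of $i,j$ in $\sigma$. There is just one such term, so $\gamma^{(2)}\le1$.

*All patterns.* Fix a policy and put $S_m=[m]$. We construct $S_{m-1},\ldots,S_1$ in turn. At time $m-k$, for $k=m,\ldots,2$, each scenario $i\in S_k$ has noise $2\mathbf e_i-\mathbf 1$ in block $S_k$ and zero elsewhere. The attack changes the reading of sensor $i$ in that block from $1$ to $-1$.

All scenarios in $S_k$ have produced the same readings so far, so they receive the same input. Put
$$
\alpha^{(k)}=\tfrac12P_{S_k}u_{m-k,S_k}+\tfrac1k\mathbf 1.
$$
The entries of $\alpha^{(k)}$ sum to one, and the error in scenario $i$ is $2(\alpha^{(k)}-\mathbf e_i)$. Choose $\sigma_k\in S_k$ with $[\alpha^{(k)}]_{\sigma_k}\ge1/k$, and put $S_{k-1}=S_k\setminus\{\sigma_k\}$.

Let $\sigma_1$ be the last remaining index. In scenario $\sigma_1$, the sum in (12) at time $m-1$ is at least $\sum_{k=2}^m2/k$. Thus $\gamma^{(m)}\ge2(H_m-1)$. Corollary 1 forces equality in both bounds. ∎

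Theorem 1 gives $\gamma^{(k)}\le2(H_k-1)$ for this system. Hence even controllers for every set of $k\ge2$ patterns cannot be combined with a loss below $(H_m-1)/(H_k-1)$. No bank of triples, or of sets of any fixed size, removes the logarithm.

### B. General Attack Patterns and Low-Order Plants

The system above has order exponential in $m$. The next one has order at most $\log_2m$.

**Theorem 5.** *Suppose that no pattern contains another and no two patterns cover all sensors. For every integer $1\le n\le\log_2m$, there is a single-input system of order $n$ in the bounded model, with these patterns and vector-valued sensors, such that $\gamma^{(2)}\le1$ and $\gamma^{(m)}\ge n$.*

*Proof.* Choose $\chi_1,\ldots,\chi_n\in\{\pm1\}^m$ such that every sign sequence occurs as $([\chi_1]_i,\ldots,[\chi_n]_i)$ for some $i$. The noise $w_t$ is an $n\times m$ matrix whose entries have absolute sum at most one. Put
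$$
b_t=\sum_{l,i}[\chi_l]_i[w_t]_{li}\in[-1,1].
$$
The state holds the last $n$ errors $b_t-u_t$, and $K=\{\|x\|_1\le1,\ |u|\le1\}$. Every sensor reads $x_t$ and the row sums of $w_t$. Column $i$ of $w_t$ is also read by exactly the sensors in $\mathcal F_i$.

*Two patterns.* The sensors outside $\mathcal F_i$ read every column except the $i$th, which follows from the row sums. Pattern $i$ thus supplies a prediction of $b_t$, clipped to $[-1,1]$, that is exact when $i$ is true.

Given two patterns, apply the midpoint of their predictions up to and including the first disagreement. At the next step, a sensor outside both patterns shows which prediction was right. Follow that pattern afterwards. At most one error is nonzero, and its modulus is at most one. Hence $\gamma^{(2)}\le1$.

*All patterns.* In scenario $i$, the noise at time $l-1$ has a single entry $1$ at $(l,i)$, for $l=1,\ldots,n$. The attack erases the readings of column $i$. Then $u_{l-1}$ depends on $i$ only through $[\chi_1]_i,\ldots,[\chi_{l-1}]_i$. Choose the signs successively so that $|[\chi_l]_i-u_{l-1}|\ge1$. Some $i$ has these signs, and in its scenario $\|x_n\|_1\ge n$. ∎

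For attacks on any $s$ of $q$ sensors, with $1\le s<q/2$, we have $m=\binom qs$. The worst-case ratio $\gamma^{(m)}/\gamma^{(2)}$ is therefore $\Theta(s\log(q/s))$.

### C. Stochastic Noise

The logarithmic loss persists under Gaussian noise.

**Proposition 1.** *Let $m\ge2$, $L=\lfloor\log_2m\rfloor$, and $L+2\le T<\infty$. There is a system with independent standard Gaussian noise and $m$ disjoint single-sensor patterns such that*
$$
\liminf_{\epsilon\to0}\frac{\gamma^{(m)}((m-1)\epsilon)}{\gamma^{(2)}(\epsilon)}\ge\frac L2.
$$

*Proof.* Take $\chi_1,\ldots,\chi_L$ as above. Let $w_t\in\mathbb R^m$, $u_t\in\mathbb R^L$, and $[d_t]_l=\chi_l^Tw_{t-l}-[u_t]_l$, with all signals zero at negative times. The state holds the last $L$ values of $w$ and $d$. Sensor $i$ reads $[w_t]_i$, and $\mathcal F_i=\{i\}$. A trusted sensor reads $\mathbf 1^Tw_t$ and $d_{t-1}$. The set $K$ bounds each entry of $(x_t,u_t)$ by $m$ in modulus and imposes
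$$
\sum_{l=1}^L|[d_{t-L-1+l}]_l|\le1. \tag{13}
$$
This sum collects the $L$ errors associated with $w_{t-L-1}$.

*Two patterns.* With probability at least $1-\epsilon$, all noise entries before time $T$ are bounded by $\beta=\sqrt{2\ln(2mT/\epsilon)}$. Each of the two patterns reconstructs $w_\tau$ from the sum and the other sensors. Clip both reconstructions entrywise to $[-\beta,\beta]$. They differ in at most two entries, so their predictions of $\chi_l^Tw_\tau$ differ by at most $4\beta$.

Apply the midpoint rule of Theorem 5 separately for each $\tau$. It makes at most one error for each $\tau$, of modulus at most $2\beta$. Continuing with zero noise verifies the terminal condition. Thus $\gamma^{(2)}(\epsilon)\le2\beta$.

*All patterns.* Fix $b>0$. Under pattern $i$, the attack subtracts $b$ from sensor $i$ at time zero. Fix the later noises and $\omega\in[0,1]^m$, and compare the scenarios $w_0=\omega+b\mathbf e_i$. The input $u_l$ depends on $i$ only through its first $l-1$ signs. As before, for some $i$ the sum in (13) is at least $Lb$ at time $L+1$.

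Integrate over $\omega$ and the later noises. At any level below $Lb$, the failure probabilities of the $m$ patterns sum to at least
$$
(2\pi)^{-m/2}e^{-((b+1)^2+m)/2}.
$$
Hence $\gamma^{(m)}((m-1)\epsilon)\ge(1-o(1))L\sqrt{2\ln(1/\epsilon)}$, which proves the claim. ∎

In general, no dilation can reduce the factor $m-1$ in the risk.

**Proposition 2.** *Let $m\ge2$, $0<\epsilon\le1/(m(m-1))$, and $b>0$. There is a scalar system in the stochastic model such that $\gamma^{(2)}(\epsilon)\le1$, while $\gamma^{(m)}(\epsilon')\ge b$ for all $\epsilon'<(m-1)\epsilon$.*

*Proof.* Let $x_{t+1}=u_t-d_t$, $K=\{|x|\le1,\ |u|\le b\}$, and $\mathcal F_i=\{i\}$. At time zero, at most one pair is selected, each with probability $2\epsilon$. If a pair is selected, then $d_0=\pm b$ with equal probabilities. In all other cases $d_t=0$. A trusted sensor reports the selected pair, the two sensors of that pair read $d_0$, and the others read zero. These readings are included as coordinates of $w_0$, so the system has the form (1).

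A policy for $\{i,j\}$ learns $d_0$ from a sensor outside $\{i,j\}$ unless this pair is selected. In that case it guesses $b$. Its risk at level one is $\epsilon$.

Now let the attacker negate its sensor. Each selected pair has two possible contradictory readings. Each reading has probability $\epsilon$ under either pattern of the pair, with opposite values of $d_0$. Under at least one of these patterns, $|x_1|\ge b$. At any level below $b$, the $m$ failure probabilities therefore sum to at least $2\epsilon\binom m2$. One of them is at least $(m-1)\epsilon$. ∎

### D. Actuator Failure

The reduction to pairs does not extend to the loss of actuators considered in [3]. Let $x_{t+1}=b(g^Tu_t-w_t)$, where $b>0$, the noise $|w_t|\le1$ is measured exactly, and $K$ is the unit cube. The three patterns are $g=(1,0)$, $(0,1)$, and $(1,1)$.

Any two of the equations $g^Tu=w_t$ have a common solution in the unit cube, so every pair is tolerated at level one. For $w_0=1$, however, the three residuals satisfy
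$$
([u_0]_1+[u_0]_2-1)-([u_0]_1-1)-([u_0]_2-1)=1.
$$
Some pattern thus gives $|x_1|\ge b/3$, and $b$ is arbitrary.

## VII. Conclusion

For linear systems with compact convex symmetric constraints, safety against pairs of sensor attack patterns implies safety against all $m$ patterns. The worst-case cost is exactly $2(H_m-1)$ in dilation and $m-1$ in risk. For bounded noise, the optimal level is determined, up to $O(\min\{\log m,n^2\})$, by the known-pattern problem and the recoverability of hidden excursions.

We have not determined the sharp dependence on the plant order. Over bounded-noise plants of order at most $n$, the worst-case ratio $\gamma^{(m)}/\gamma^{(2)}$ lies between $\min\{n,\lfloor\log_2m\rfloor\}$ and $\min\{c_n,2(H_m-1)\}$. We also make no claim of computational efficiency: the strategies simulate $\binom m2$ policies and use the gauge of $V$, and the tracking gain comes from a fixed-point argument. Closing the gap in $n$ and identifying nonlinear systems that admit a similar reduction remain open.
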